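# Lock-in of Stackelberg Learning Dynamics with a Singular Follower: The Exact Cubic Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fiez, Chasnov and Ratliff showed that two-timescale Stackelberg gradient dynamics lock in to a stable equilibrium with high probability when the follower's Hessian is invertible. This paper extends their theorem to a noisy follower with a manifold of best responses. The third derivatives of the follower's cost define a margin $\rho\ge0$. When $\rho>0$, adding small oscillations to the leader's update gives a finite-time lock-in bound. For an invertible Hessian the update is the original one, and the bound improves the original bound. We then determine the best possible guarantee in the singular case. Against a follower with learning rate $\gamma_n=n^{-b}$ and Gaussian noise of variance $\sigma^2$, the least probability with which play started at the equilibrium ever leaves its $\varepsilon$-neighborhood is $\exp(-(4\rho/3+o(1))\varepsilon^3/(\sigma^2\gamma_n))$. For $\rho>0$, our learning rule attains this cubic order and the optimal almost sure convergence exponent, which is $\min\{b/3,1/4\}$.

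## 1 Introduction

Many learning problems have an order of play: a leader acts, and a follower adapts by stochastic gradient descent on its own cost. A basic question is whether such play, once near an equilibrium, stays there forever. This is known as *lock-in*.

The main finite-time theorem of Fiez, Chasnov and Ratliff [1, Theorem 2] answers this question when the follower has a unique best response and an invertible Hessian. For learning rates $\gamma_{1,n}=o(\gamma_{2,n})$, it bounds the probability of failing to lock in to an $\varepsilon$-neighborhood by a sum over $n$ of terms that include
$$e^{-c\sqrt{\varepsilon/\gamma_{2,n}}},\qquad e^{-c\sqrt{\varepsilon\gamma_{2,n}/\gamma_{1,n}}},\qquad e^{-c\varepsilon^2/\beta_n},\quad\text{where }\beta_{n+1}\ge\gamma_{2,n}.$$

Invertibility fails for an overparameterized follower. Such a follower is indifferent along a manifold of best responses, and its noise moves it along that manifold with no restoring force. The leader is usually not indifferent. It must supply the force through its own action, while keeping that action near equilibrium. We determine how well this can be done.

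**Contributions.** Let $m$ be the dimension of the follower's set of best responses.

- Theorem 1 is a lock-in bound that holds when $m=0$, and for $m\ge1$ whenever the margin $\rho$ is positive. For $m=0$ it concerns the dynamics of [1] and removes the first two terms above. For $m\ge1$ those dynamics can stall (Proposition 1), so we modify the leader's update. The follower's update is unchanged.
- Theorem 2 computes the best lock-in exponent over all leader policies for $m\ge1$, including its constant. The exponent is cubic in $\varepsilon$ exactly when $\rho>0$, and our rule then attains that order. No policy attains a quadratic exponent.
- Propositions 3 and 4 give the optimal almost sure rate for $\rho>0$ and $\gamma_{2,n}=n^{-b}$. It is $(n^{-b}\log n)^{1/3}$ for $b<3/4$, and $n^{-1/4}$ up to logarithms for $3/4\le b<1$.
- Proposition 2 gives a necessary and sufficient frequency test for $\rho>0$. Even a leader with a scalar action can pass it.

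The results are local, and they assume smooth costs and noise with exponential tails. For $m\ge1$ the leader must know the follower's learning rates and estimate the effect of its oscillations. The exact constant is attained by a leader who knows the game; for the learning rule we prove only the optimal order.

**Related Work.** The bound in [1] rests on Borkar and Pattathil [2], who also assume exponential tails. Later work gives decoupled rates [3], phase transitions [4], and concentration with projections and Markov noise [5]. These analyses rely on a stable, isolated equilibrium of the fast iterate. The main novelty here is therefore the case $m\ge1$.

Our model of the follower and the pseudo-inverse derivative are due to Arbel and Mairal [6]. Vicol et al. [7] observe that a warm-started follower remembers the leader's path. Methods for optimistic bilevel optimization [8, 9] select the lower-level solution using the leader's cost, which a selfish follower does not do. Control of learning agents is studied in [10], and with Lie brackets in [11]. Oscillating inputs are used in [12] to find Stackelberg equilibria with a single-valued response. To our knowledge, these works give no lock-in probabilities for a noisy singular follower.

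Several of our tools are classical. Producing motion with sinusoids is standard in nonholonomic control [13], and our frequency test is modeled on periodic control [14]. Projecting a noisy process onto a manifold of equilibria follows Katzenberger [15]. Minimizing escape probabilities on the large-deviation scale was studied by Dupuis and Kushner [16].

**Organization.** Section 2 defines the games, the margin and the learning rule. Section 3 states the guarantees, Section 4 gives examples, and Section 5 concludes. Longer proofs are in the appendices.

## 2 Preliminaries

The leader chooses $x_1\in\mathbb R^{d_1}$ and the follower chooses $x_2\in\mathbb R^{d_2}$. Their costs are $f_1$ and $f_2$. We write $D_i$ for the derivative in $x_i$, and $B_q(x)$ for the Euclidean ball of radius $q$. The positive constants $c,C$ may change from line to line.

### 2.1 Stackelberg Games

**Assumption 1.** The costs are $C^\infty$. For an open set $U$ and some $0\le m<d_2$, the set $\mathcal M=\{x\in U:D_2f_2(x)=0\}$ is an embedded submanifold of dimension $d_1+m$. At every $p\in\mathcal M$, the matrix $H=D_2^2f_2(p)$ is positive semidefinite with kernel $N$ of dimension $m$.

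At $p\in\mathcal M$, let $B=D_{21}f_2(p)$, let $P$ be the orthogonal projector onto $N$, and let $H^+$ be the pseudo-inverse. The tangent space lies in $\ker[B\ H]$, whose dimension is at most $d_1+m$. The two spaces therefore coincide, and
$$PB=0,\qquad T_p\mathcal M=\operatorname{range}V\oplus(\{0\}\times N),\qquad V=\begin{bmatrix}I\\-H^+B\end{bmatrix}.\tag{1}$$
The leader's total derivative is $Df_1=V^\top\nabla f_1$.

**Definition 1 (Differential Stackelberg Equilibrium).** A point $x^*\in\mathcal M$ is a differential Stackelberg equilibrium if it is a critical point of $f_1|_{\mathcal M}$ with positive definite Hessian.

For $m=0$ this is the notion in [1], with the follower at a nondegenerate minimum. For $m\ge1$ it resolves the follower's indifference in the leader's favor. We fix such a point $x^*$ throughout.

**Signals and Drifts.** By (1), the follower's velocity along $N$ has no linear term at $p$. Its quadratic term is
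$$Q(\xi)=-\tfrac12P\,\nabla^2(D_2f_2)(p)[\xi,\xi].$$
A *signal* is a bounded measurable periodic function $u:\mathbb R\to\mathbb R^{d_1}$. Its *response* $y$ is the unique periodic solution in $N^\perp$ of
$$\dot y=-Hy-Bu.\tag{2}$$
Its *size* is $\|u\|_*=\operatorname{ess\,sup}_t\|(u(t),y(t))\|$. Its *drift* $Z_u(p)\in N$ is the average of $Q(u(t),y(t))$ over a period.

**Definition 2 (Margin).** For $m\ge1$, with all objects evaluated at $x^*$, let
$$h(\nu)=\sup_{\|u\|_*\le1}\langle\nu,Z_u\rangle,\qquad\rho=\min_{\nu\in N,\ \|\nu\|=1}h(\nu).$$

The function $h$ is finite, nonnegative and convex, hence continuous. The supremum may be restricted to trigonometric polynomials, because Fejér means converge in $L^2$ and do not increase the size.

**The Learning Rule.** If $m\ge1$, fix sinusoidal signals $u^1,\dots,u^K$ with drifts $Z_i(p)$. We say that they *span* if every nonzero $\nu\in N(x^*)$ has $\langle\nu,Z_i(x^*)\rangle>0$ for some $i$. Put $g_i=\langle D_2f_1,Z_i\rangle$, the rate at which drift $i$ changes the leader's cost. If $m=0$, take $K=0$.

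Let $G=(G_0,\dots,G_K)$ be Lipschitz near $x^*$ and agree with $(Df_1,g_1,\dots,g_K)$ on $\mathcal M$. At step $k$ the leader observes $\widehat G_k=G(x_k)+w_{1,k+1}$. The follower always plays
$$x_{2,k+1}=x_{2,k}-\gamma_{2,k}\big(D_2f_2(x_k)+w_{2,k+1}\big).\tag{3}$$

The *$\gamma_i$-mass* of a set of steps is the sum of its $\gamma_{i,k}$. Fix $\eta>0$ and cut time into consecutive *windows*, each the shortest with $\gamma_1$-mass at least $\eta$. A *round* is a descent window, followed by a steering window if $m\ge1$. For round $J_j=[n_j,n_{j+1})$, set
$$\tau_j=\max_{k\in J_j}\frac{\gamma_{1,k}}{\gamma_{2,k}},\qquad v_j=\sum_{k\in J_j}\gamma_{2,k}^2.$$

*Descent window.* The leader plays $x_{1,k+1}=x_{1,k}-\gamma_{1,k}\widehat G_{0,k}$. It also records the $\gamma_1$-weighted average $\hat g_i$ of $\widehat G_{i,k}$ for each $i\ge1$.

*Steering window, starting at step $n$.* Choose $i$ minimizing $\hat g_i$, and set $\hat g=\max\{0,-\hat g_i\}$. The *burst* is the shortest initial segment of the window whose $\gamma_2$-mass $L$ is at least $\eta/(4\max\{\hat g,\tau_j\})$. During the burst, with $t_k=\sum_{l=n}^{k-1}\gamma_{2,l}$, the leader plays
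$$x_{1,k}=x_{1,n}+a\,\chi_L(t_k)u^i(t_k),\qquad a=\sqrt{\eta\hat g/L},\qquad\chi_L(t)=\min\Big\{1,\frac t{\sqrt L},\frac{L-t}{\sqrt L}\Big\}.\tag{4}$$
It then rests at $x_{1,n}$ until the window ends.

For $m=0$ and $G_0=Df_1$, this is exactly the two-timescale update of [1], and any step can serve as the start of a round.

**Overview of Analysis Techniques.** An oscillation of amplitude $\varepsilon$ moves the follower along $N$ at speed of order $\varepsilon^2$. To escape, the noise must overcome this speed over a distance $\varepsilon$, which explains the cubic exponent. A deterministic averaging lemma makes this precise, both for bursts and for arbitrary leaders. Martingale estimates then show that each round contracts the error.

### 2.2 Connections and Implications

Replacing the inverse in [1] by a pseudo-inverse is not enough.

**Proposition 1.** *If $m\ge1$, the rest points of the noiseless dynamics without steering form an $m$-dimensional manifold near $x^*$. Those dynamics therefore fail to converge to $x^*$ from some initial point in every neighborhood of it.*

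*Proof.* The rest points are the zeros of $Df_1:\mathcal M\to\mathbb R^{d_1}$. The derivative of this map at $x^*$ pairs a tangent vector with the columns of $V$ through the Hessian of $f_1|_{\mathcal M}$. It is onto, since that Hessian is definite and the columns are independent. Apply the implicit function theorem. ∎

The next result says when suitable signals exist. For $\nu\in N(x^*)$ and $\omega>0$, let $A_\nu=\nabla^2\langle\nu,D_2f_2\rangle(x^*)$ and
$$S_\nu(\omega)=-\tfrac14\,T_\omega^*A_\nu T_\omega,\qquad T_\omega=\begin{bmatrix}I\\-(\mathrm i\omega I+H)^{-1}B\end{bmatrix}.$$

**Proposition 2.** *For $m\ge1$, the following are equivalent:*

1. *$\rho>0$.*
2. *For every nonzero $\nu\in N$, some $S_\nu(\omega)$ has a positive eigenvalue.*
3. *Some finite family of sinusoids spans.*

*Proof.* The signal $u=\operatorname{Re}(\hat u e^{\mathrm i\omega t})$ has $\langle\nu,Z_u\rangle=\hat u^*S_\nu(\omega)\hat u$. Differentiating $D_2f_2=0$ twice along a curve in $\mathcal M$ and applying $P$ shows that $Q$ vanishes on $T_p\mathcal M$. Constant signals thus have zero drift. By Parseval's identity, the drift of a signal is the sum of the drifts of its harmonics, so 1 implies 2. Compactness of the unit sphere shows that 2 implies 3. Finally, 3 makes the continuous function $h$ positive on that sphere. ∎

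**Remark 1.** Let $W=\begin{bmatrix}0\\(H^+)^2B\end{bmatrix}$ and $K_\nu=V^\top A_\nu W$. Then $S_\nu(\omega)=-\frac{\mathrm i\omega}4(K_\nu-K_\nu^\top)+O(\omega^2)$. A nonzero real antisymmetric matrix multiplied by $\mathrm i$ is indefinite, so $\rho>0$ whenever $\nu\mapsto K_\nu-K_\nu^\top$ is injective. Example 1 shows that this sufficient condition is not necessary.

## 3 Convergence Analysis

All processes are adapted to a filtration $(\mathcal F_k)$. Assumption 1 is in force throughout. The guarantees for the learning rule use the following conditions.

**Assumption 2.**

- **(a)** The learning rates are positive and deterministic, with $\sum_k\gamma_{1,k}=\infty$.
- **(b)** For some $\sigma_0>0$, the noise $w=(w_1,w_2)$ satisfies $\mathbb E[w_{k+1}\mid\mathcal F_k]=0$ and $\mathbb E[e^{\|w_{k+1}\|/\sigma_0}\mid\mathcal F_k]\le2$ on $\{x_k\in U\}$.
- **(c)** Either $m=0$ or the signals span.

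The optimality results concern every *leader policy*, meaning every adapted sequence $(x_{1,k})$. A policy may be randomized and may use full knowledge of the game. These results use the following follower.

**Assumption 3.** We have $m\ge1$ and $\gamma_{2,k}=k^{-b}$ with $0<b<1$. The noise $w_{2,k+1}$ is $\mathcal N(0,\sigma^2I)$ with $\sigma>0$, and is independent of $\mathcal F_k$.

### 3.1 Asymptotic Almost Sure Convergence

Take $\eta$ and $q_0$ as in Theorem 1 below. Let $\mathcal V$ be the event that infinitely many rounds begin in $B_{q_0}(x^*)$, and put $\alpha_n=(n^{-b}\log n)^{1/3}$. Both propositions are proved in Appendix B.4.

**Proposition 3.** *Under Assumption 2, the following hold almost surely on $\mathcal V$.*

1. *If $\gamma_{1,k}=o(\gamma_{2,k})$ and $\sum_k\gamma_{2,k}^2<\infty$, then $x_n\to x^*$.*
2. *If $\gamma_{2,k}=k^{-b}$ with $0<b<3/4$ and $\gamma_{1,k}=\alpha_k\gamma_{2,k}$, then $\|x_n-x^*\|=O(\alpha_n)$.*
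3. *If $\gamma_{2,k}=k^{-b}$ with $3/4\le b<1$ and $\gamma_{1,k}=(\log k)/k$, then $\|x_n-x^*\|=O(n^{-1/4}\sqrt{\log n})$.*

**Proposition 4.** *Under Assumption 3, every leader policy satisfies the following.*

1. *If $b<3/4$, then $\limsup_n\|x_n-x^*\|/\alpha_n\ge c$ almost surely.*
2. *If $\epsilon_n>0$ is deterministic and $\sum_n\epsilon_n^4<\infty$, then $\mathbb P(\|x_n-x^*\|=O(\epsilon_n))=0$.*

The second statement rules out, for example, the rate $n^{-1/4}/\sqrt{\log n}$.

### 3.2 Finite-Time High-Probability Guarantees

By (1) and the tubular neighborhood theorem, points near $x^*$ have a unique smooth decomposition
$$x=\pi(x)+(0,e(x)),\qquad\pi(x)\in\mathcal M,\quad e(x)\in N(\pi(x))^\perp.$$
Fix a small closed ball $\mathcal B$ around $x^*$. Put $\Phi=f_1\circ\pi-f_1(x^*)$ and
$$\mathcal S(\delta)=\{x\in\mathcal B:\Phi(x)\le\delta^2,\ \|e(x)\|\le\delta\}.$$
Definition 1 gives $B_{c\delta}(x^*)\subset\mathcal S(\delta)\subset B_{C\delta}(x^*)$ for small $\delta$. Define
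$$E_j(\lambda)=C\sum_{k\in J_j}e^{-c\lambda^2/\gamma_{2,k}}+\mathbf 1_{m\ge1}\,Ce^{-c\lambda^2/v_j}.$$

**Lemma 1.** *Under Assumption 2 there are $\eta_0,\kappa,c,C>0$ with the following property. Let $\eta\le\eta_0$ and $\delta,\tau_j\le\eta^4$. If $m\ge1$, suppose also that $\tau_j\log(1/\delta)\le\eta^2$. On $\{x_{n_j}\in\mathcal S(\delta)\}$, with conditional probability at least $1-E_j(\eta^2\delta)$ given $\mathcal F_{n_j}$,*
$$x_{n_{j+1}}\in\mathcal S((1-\kappa\eta)\delta)\quad\text{and}\quad\max_{k\in J_j}\|x_k-x^*\|\le C\big(\delta+\mathbf 1_{m\ge1}\sqrt{\tau_j\delta}\big).$$

The proof is in Appendix B.2. Iterating the lemma gives lock-in.

**Theorem 1.** *Suppose Assumption 2 holds and $\eta\le\eta_0$. There are $q_0,c,C>0$, independent of the learning rates, with the following property. Let $\varepsilon\in(0,1/2]$, and suppose $\tau_j\le c\varepsilon$ for all $j\ge j_0$. If $m=0$, it suffices that $\tau_j\le c$. Put $\bar j=j_0+\lceil C\log(1/\varepsilon)\rceil$. On $\{x_{n_{j_0}}\in B_{q_0}(x^*)\}$,*
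$$\mathbb P\big(\|x_n-x^*\|\le\varepsilon\ \ \forall n\ge n_{\bar j}\mid\mathcal F_{n_{j_0}}\big)\ge1-C\sum_{n\ge n_{j_0}}e^{-c\varepsilon^2/\gamma_{2,n}}-\mathbf 1_{m\ge1}\,C\sum_{j\ge j_0}e^{-c\varepsilon^2/v_j}.$$

*Proof.* Choose $q_0$ with $B_{q_0}(x^*)\subset\mathcal S(\eta^4)$. For a small $c_1\le\eta^4$, set
$$\delta_j=\max\{\eta^4(1-\kappa\eta)^{j-j_0},\,c_1\varepsilon\}.$$
Take $c\le c_1$. When $m\ge1$ we have $\tau_j\le\delta_j$, so $\tau_j\log(1/\delta_j)\le\sqrt{\delta_j}\le\eta^2$. Lemma 1 thus applies to each round at scale $\delta_j$.

A union bound over the first failing round shows that all its conclusions hold, except with probability $\sum_{j\ge j_0}E_j(\eta^2c_1\varepsilon)$. For $j\ge\bar j$ we have $\delta_j=c_1\varepsilon$, so the iterates stay within $2Cc_1\varepsilon\le\varepsilon$ of $x^*$. ∎

For comparison, take $m=0$ and the rates $\gamma_{1,n}=1/n$, $\gamma_{2,n}=n^{-2/3}$ used in [1]. The slowest term in that paper's bound is $e^{-c\sqrt\varepsilon\,n^{1/6}}$, whereas the only term here is $e^{-c\varepsilon^2n^{2/3}}$.

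**Corollary 1.** *Let $\gamma_{2,k}=k^{-b}$ with $0<b<1$, and let $\gamma_{1,k}=c\varepsilon\gamma_{2,k}$. For large $j_0$, the failure probability in Theorem 1 is at most $\exp(-c'\varepsilon^3/\gamma_{2,n_{\bar j}})$, where $c'>0$ does not depend on $\varepsilon$.*

*Proof.* Here $v_j\le C\gamma_{2,n_j}/\varepsilon$ and $n_{\bar j}/n_{j_0}\to1$. For each $t>0$,
$$\sum_{k\ge n}e^{-tk^b}=e^{-(t+o(1))n^b}.\tag{5}$$
Apply this to both sums in Theorem 1. ∎

We now turn to optimality. Let $\Pi_n(\varepsilon)$ be the infimum, over all leader policies, of
$$\mathbb P\Big(\sup_{k\ge n}\|x_k-x^*\|>\varepsilon\Big)$$
for play started at $x_n=x^*$. Let $\Pi_n'(\varepsilon)$ be the infimum over initial states as well.

**Theorem 2.** *Under Assumption 3,*
$$\lim_{\varepsilon\to0}\ \limsup_{n\to\infty}\left|\frac{\gamma_{2,n}}{\varepsilon^3}\log\Pi_n(\varepsilon)+\frac{4\rho}{3\sigma^2}\right|=0.$$
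*Moreover,*
$$\liminf_{\varepsilon\to0}\ \liminf_{n\to\infty}\frac{\gamma_{2,n}}{\varepsilon^3}\log\Pi_n'(\varepsilon)\ge-\frac{8\rho}{3\sigma^2}.$$

The proof is in Appendix B.3. It follows that Corollary 1 is optimal up to $c'$, and that $\rho>0$ is necessary for any policy to satisfy its conclusion for all small $\varepsilon$.

## 4 Examples

In each example $f_1=\frac12\|x\|^2$, $x^*=0$, $x_1=u$ and $m=1$. The kernel $N(x^*)$ is the $z$-axis.

**Example 1 (A scalar leader).** Let $x_2=(y_1,y_2,z)$ and
$$f_2=\tfrac12e^{-2z}(y_1-u)^2+e^{2z}(y_2-u)^2.$$
The manifold $\mathcal M=\{y_1=y_2=u\}$ is flat, and motion along $V$ never changes $z$. However, $Q=(y_1-u)^2-2(y_2-u)^2$, so the signal $\cos\omega t$ has drift
$$\frac{\omega^2(2-\omega^2)}{2(1+\omega^2)(4+\omega^2)}.$$
Frequencies $1$ and $2$ give drifts $1/20$ and $-1/10$. They span, and Theorem 1 applies.

**Example 2 (An explicit exponent).** Let $u,y\in\mathbb C\cong\mathbb R^2$, $x_2=(y,z)$ and $f_2=\frac12|y-e^{\mathrm iz}u|^2$. Then $Q=\operatorname{Re}(\mathrm i\bar yu)$, and (2) reads $u=y+\dot y$.

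For $y=\sum_\omega c_\omega e^{\mathrm i\omega t}$, the drift is $-\sum\omega|c_\omega|^2$, while the mean of $|u|^2+|y|^2$ is $\sum(2+\omega^2)|c_\omega|^2$. Hence $h(\pm1)\le1/(2\sqrt2)$, with equality for the circular signals of frequency $\mp\sqrt2$. In the sense of Theorem 2,
$$\Pi_n(\varepsilon)=\exp\Big(-\big(\tfrac{\sqrt2}3+o(1)\big)\frac{\varepsilon^3}{\sigma^2\gamma_{2,n}}\Big).$$

**Example 3 (No lock-in).** Let $x_2=(y,z)$ and $f_2=\frac12e^{-2z}(y-u)^2$. Then $Q\ge0$, so $\rho=0$. Without noise, $z_{k+1}\ge z_k$ under every policy, so no leader can approach $x^*$ from $z>0$. Assumption 1 alone therefore cannot give lock-in. This is a quadratic obstruction of the kind studied in [17].

## 5 Conclusion

Lock-in to a Stackelberg equilibrium does not require an invertible follower Hessian. Singularity does have a cost: the best exponent is at most cubic in the radius, and the best convergence rate is at most a fourth root. We leave open the optimal order when $\rho=0$, and whether a learning rule can attain the exact constant.

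## A Mathematical Preliminaries

Constants are uniform over base points in $\mathcal M$ near $x^*$. Fix $\mu>0$ such that the nonzero eigenvalues of $H$ there are at least $2\mu$.

### A.1 One-Step Estimates

Let $2\mathcal B$ be the ball around $x^*$ with twice the radius of $\mathcal B$. Modify $\pi$ and $e$ outside $2\mathcal B$ so that they are globally defined and bounded, with bounded first and second derivatives. When $m=0$, the map $\pi$ depends only on $x_1$, and we preserve this property.

On $\mathcal M$, the derivative of $\pi$ sends $(u,v)$ to $Vu+(0,Pv)$, and $D_2e=I-P$. Also $D_2f_2(x)=H(\pi(x))e(x)+O(\|e(x)\|^2)$. For $x\in\mathcal B$, small $\gamma>0$ and $\bar x=x+(\Delta,-\gamma D_2f_2(x))$, Taylor's formula gives
$$\|e(\bar x)\|\le(1-\mu\gamma)\|e(x)\|+C\|\Delta\|,\tag{6}$$
$$\pi(\bar x)=\pi(x)+V(\pi(x))\Delta+O\big(\gamma\|e(x)\|^2+\|\Delta\|^2/\gamma\big).\tag{7}$$

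We also use Bernstein's maximal inequality. Suppose martingale differences satisfy $\|\xi_k\|\le Cb_k(1+\|w_{k+1}\|)\mathbf 1_{x_k\in U}$ with deterministic $b_k$. By Assumption 2(b), each coordinate has conditional moment generating function at most $e^{Ct^2b_k^2}$ for $|t|\le c/b_k$. The maximal inequality for the exponential supermartingale then gives, on any fixed interval and conditionally on its past,
$$\mathbb P\Big(\max_{l\le k}\Big\|\sum_{i=l}^k\xi_i\Big\|>\lambda\Big)\le C\exp\Big(-c\min\Big\{\frac{\lambda^2}{\sum b_i^2},\frac\lambda{\max b_i}\Big\}\Big).\tag{8}$$

### A.2 An Averaging Lemma

Fix $p\in\mathcal M$ and write $x_k-p=(u_k,y_k+z_k)$, with $y_k\in N^\perp$ and $z_k\in N$. On an interval $[n,n']$, put
$$t_k=\sum_{i=n}^{k-1}\gamma_{2,i},\qquad L=t_{n'},\qquad M_k=-\sum_{i=n}^{k-1}\gamma_{2,i}w_{2,i+1}.$$

**Lemma 2.** *Fix a finite family of Lipschitz signals. There are $\beta_0,C>0$ such that the following holds along every path of (3). Suppose $R>0$ and*
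$$\max\Big\{R,\ LR,\ L^{-1/2},\ \max_k\gamma_{2,k},\ \max_k\|M_k\|/R\Big\}\le\beta\le\beta_0.$$

*(i) If $p=x^*$ and $\|x_k-p\|\le R$ on $[n,n']$, then for every unit $\nu\in N$,*
$$\langle\nu,z_{n'}-z_n-PM_{n'}\rangle\le Lh(\nu)(R^2-\|z_n\|^2)+C\beta LR^2.$$

*(ii) Suppose $u_k=a\chi_L(t_k)u(t_k)$, where $u$ is in the family and has response $y$. If $0\le a\le R$ and $\|y_n\|,\|z_n\|\le R$, then on $[n,n']$,*
$$\|y_k-a\chi_L(t_k)y(t_k)\|\le e^{-\mu t_k}\|y_n\|+C\beta R,\qquad\|z_k-z_n\|\le C\beta R,$$
*and*
$$z_{n'}-z_n=La^2Z_u(p)+PM_{n'}+O(\beta LR^2).$$

*Proof.* Let $A$ exceed the sizes of all signals in the family by at least $3$. Suppose first that $\|x_k-p\|\le AR$ for $n\le k<l$. Taylor's formula and (1) give
$$y_{k+1}=y_k-\gamma_{2,k}(Hy_k+Bu_k)+(I-P)(M_{k+1}-M_k)+O(\gamma_{2,k}R^2),\tag{9}$$
$$z_{k+1}=z_k+\gamma_{2,k}Q(x_k-p)+P(M_{k+1}-M_k)+O(\gamma_{2,k}R^3).\tag{10}$$
In particular, $\|z_k-z_n\|\le C\beta R$ for $k\le l$.

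Let $\tilde u$ equal $u_k$ on $[t_k,t_{k+1})$. Let $\tilde y$ solve (2) with input $\tilde u$ and initial value $y_n$. Both $\tilde y$ and its derivative are $O(R)$. The vector $d_k=y_k-\tilde y(t_k)-(I-P)M_k\in N^\perp$ satisfies
$$d_n=0,\qquad d_{k+1}=(I-\gamma_{2,k}H)d_k+O(\gamma_{2,k}\beta R).$$
Hence $\|y_k-\tilde y(t_k)\|\le C\beta R$ for $k\le l$.

In case (ii), $a\chi_Ly$ starts at zero and solves the equation for $\tilde y$ up to an error $O(\beta R)$. This gives the first two estimates of (ii) up to step $l$. For small $\beta_0$ they imply $\|x_l-p\|\le AR$, so by induction they hold throughout. In both cases we may now take $l=n'$.

Since $Q$ vanishes on $T_p\mathcal M$, its polar form vanishes on pairs of tangent vectors. Also $(u,y)=Vu+(0,H^+(Hy+Bu))$. Therefore
$$Q(u,y+z)=Q(u,y)+\Gamma(z,Hy+Bu)$$
for a bounded bilinear map $\Gamma$. Summing (9) gives $\sum_k\gamma_{2,k}(Hy_k+Bu_k)=O(R)$. Replacing $z_k$ by $z_n$, we find that the total contribution of $\Gamma$ to (10) is $O(R^2+\beta LR^2)=O(\beta LR^2)$. Thus
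$$z_{n'}-z_n-PM_{n'}=\int_0^LQ(\tilde u,\tilde y)\,dt+O(\beta LR^2).\tag{11}$$

For (ii), replace $(\tilde u,\tilde y)$ by $a\chi_L(u,y)$, which changes the integral by $O(\beta LR^2)$. The cutoff differs from $1$ on a set of length at most $2\beta L$. Periodicity then gives the value $La^2Z_u(p)+O(\beta LR^2)$.

For (i), let $\hat u$ be the $L$-periodic extension of $\chi_L\tilde u$. The function $\chi_L\tilde y$ vanishes at both endpoints. Its periodic extension solves (2) with input $\hat u$, up to the error $\chi_L'\tilde y=O(\beta R)$. The response of $\hat u$ is therefore $\chi_L\tilde y+O(\beta R)$. Since $\|u_k\|^2+\|y_k\|^2\le R^2-\|z_k\|^2$, we obtain
$$\|\hat u\|_*^2\le R^2-\|z_n\|^2+C\beta R^2,\qquad LZ_{\hat u}=\int_0^LQ(\tilde u,\tilde y)\,dt+O(\beta LR^2).$$
Combine these with (11) and $\langle\nu,Z_{\hat u}\rangle\le h(\nu)\|\hat u\|_*^2$. ∎

## B Extended Analysis

### B.1 Tracking the Best Responses

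Write $p_k=\pi(x_k)$ and $e_k=e(x_k)$. Let $\Delta_k$ be the predictable part of the leader's step: it is $-\gamma_{1,k}G_0(x_k)$ during descent, and the whole step during steering.

**Lemma 3.** *Let $\lambda>0$ be small, $\eta,\tau_j\le1$ and $E_j(\lambda)<1$. Then $\gamma_{2,k}\le\lambda^2$ on $J_j$. Outside an event of conditional probability $E_j(\lambda)$, the following hold for all $n_j\le l\le k\le n_{j+1}$, up to and including the first exit from $\mathcal B$. Sums and maxima run over $l\le i<k$.*
$$\|e_k\|\le e^{-\mu\sum\gamma_{2,i}}\|e_l\|+C\lambda+C\max\|\Delta_i\|/\gamma_{2,i},\tag{12}$$
$$\Big\|p_k-p_l-\sum V(p_i)\Delta_i\Big\|\le C\Big(\lambda+\|e_l\|^2+\sum\|\Delta_i\|^2/\gamma_{2,i}\Big),\tag{13}$$
$$\max\gamma_{2,i}\|w_{i+1}\|\le\lambda,\qquad\Big\|\sum\gamma_{1,i}w_{1,i+1}\Big\|\le\lambda,\qquad\mathbf 1_{m\ge1}\Big\|\sum\gamma_{2,i}w_{2,i+1}\Big\|\le\lambda.\tag{14}$$

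*Proof.* Take $C\ge3$ and $c\le1$ in the definition of $E_j$. Then $E_j(\lambda)<1$ forces $\gamma_{2,k}\le\lambda^2$, and also $v_j\le\lambda^2$ if $m\ge1$. We stop all martingales at the first exit from $\mathcal B$. The round has bounded $\gamma_1$-mass, so $\sum_{J_j}\gamma_{1,k}^2\le C\max_{J_j}\gamma_{2,k}$. Thus (14) follows from Assumption 2(b) and (8).

Let $\bar x_{k+1}=x_k+(\Delta_k,-\gamma_{2,k}D_2f_2(x_k))$. If $\phi$ has first derivative bounded by $C$ and second derivative bounded by $K_\phi$, then
$$\phi(x_{k+1})=\phi(\bar x_{k+1})+O(K_\phi\gamma_{2,k}^2)+\xi_k.\tag{15}$$
Here $\xi_k=\phi(x_{k+1})-\mathbb E[\phi(x_{k+1})\mid\mathcal F_k]$, and (8) applies with $b_k=\gamma_{2,k}$.

For (12), take $\phi=(\|e\|^2+\lambda^2)^{1/2}$, for which $K_\phi\le C/\lambda$. By (6) and (15),
$$\phi(x_{k+1})\le(1-\mu\gamma_{2,k})\phi(x_k)+C\gamma_{2,k}\lambda+C\|\Delta_k\|+\xi_k.$$
Cut the round into pieces of $\gamma_2$-mass in $[1,2]$, the last possibly shorter. By (8), all partial sums of $\xi$ within pieces are at most $\lambda$ in absolute value, except with probability $C\sum_{J_j}e^{-c\lambda^2/\gamma_{2,k}}$.

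When the recursion is unrolled, the weights on the $\xi_i$ are monotone in $i$. By summation by parts, each piece contributes at most $C\lambda$ times its largest weight. These largest weights decay geometrically into the past. This proves (12).

For (13) with $m\ge1$, take $\phi=\|e\|^2$. By (6) and convexity,
$$\|e(\bar x_{k+1})\|^2\le(1-\mu\gamma_{2,k})\|e_k\|^2+C\|\Delta_k\|^2/\gamma_{2,k}.$$
Sum (15) and apply (8) on the whole round. Outside an event of the allowed probability,
$$\mu\sum\gamma_{2,i}\|e_i\|^2\le\|e_l\|^2+C\sum\|\Delta_i\|^2/\gamma_{2,i}+C\lambda.$$
Now apply (7), (8) and (15) to $\phi=\pi$.

If $m=0$, then $\pi$ depends only on $x_1$. Hence $p_{k+1}=p_k+V(p_k)\Delta_k+O(\gamma_{1,k}^2)+\xi_k$, and (8) applies with $b_k=\gamma_{1,k}$. This gives (13) with no dependence on $v_j$. ∎

### B.2 Proof of Lemma 1

Put $\lambda=\eta^2\delta$ and $\tau=\tau_j$. We may assume $E_j(\lambda)<1$ and work on the event of Lemma 3. Constants below do not depend on $\eta$ or $\delta$.

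Each estimate is first obtained up to the exit from $\mathcal B$. By (14) and the bounds on $\Delta_k$ below, steps have length $O(\lambda)$, so the exit point lies in $2\mathcal B$, where the coordinates are valid. The estimates then show that no exit occurs.

Let $p,p',p''$ be the projections at the start of the round, the end of descent, and the end of the round. Let $e',e''$ be the corresponding normal errors.

*Descent.* Let $X$ be the maximum of $\|x_k-x^*\|$ in this window. Since $G(x^*)=0$, we have $\|\Delta_k\|\le C\gamma_{1,k}X$. Equations (12) and (13) give $X\le C\delta+C\eta X$, so $X\le C\delta$. Substituting back yields
$$\|p_k-p\|\le C\eta\delta,\qquad\|e_k\|\le\delta e^{-\mu\sum_{n_j\le i<k}\gamma_{2,i}}+C\eta^2\delta.$$
Using $\gamma_{1,k}\le\tau\gamma_{2,k}$ for the exponential term, we get $\sum_k\gamma_{1,k}\|G(x_k)-G(p)\|\le C\eta^2\delta$. The window has $\gamma_1$-mass $\eta'\in[\eta,2\eta]$ and $\gamma_2$-mass at least $\eta/\tau\ge\eta^{-3}$. Together with (13) and (14), this gives
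$$p'=p-\eta'V(p)Df_1(p)+O(\eta^2\delta),\qquad\hat g_i=g_i(p)+O(\eta\delta),\qquad\|e'\|\le C\eta^2\delta.\tag{16}$$

*Steering ($m\ge1$).* By (16), $\hat g\le C\delta$. For small $\eta$, the definition of the burst gives
$$\eta^{-2}\le L\le\frac\eta{2\max\{\hat g,\tau\}},\qquad\hat g\le a\le C(\delta+\sqrt{\tau\delta}),\qquad La\le\eta.$$
During the burst, $\|\Delta_k\|\le Ca\gamma_{2,k}$. Replacing $V(p_i)$ by $V(p')$ in (13), we find throughout the window that
$$\|p_k-p'-V(p')(x_{1,k}-p_1')\|\le CLa\max_i\|p_i-p'\|+C(\eta\hat g+\eta^2\delta).$$
Thus $\max_k\|p_k-p'\|\le C(a+\eta^2\delta)$. By (12), the same bound holds for $\|e_k\|$. This proves the bound on excursions. The leader ends where it began, so also
$$\|p''-p'\|\le C(\eta\hat g+\eta^2\delta).\tag{17}$$
The resting period has $\gamma_2$-mass at least $\eta/(2\tau)\ge\log(1/\delta)/(2\eta)$. Applying (12) to it gives $\|e''\|\le C\eta^2\delta$.

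We claim that, for the chosen signal $i$,
$$p''=p'+\eta\hat g\,(0,Z_i(p'))+O(\eta^2\delta).\tag{18}$$
If $\hat g\le\eta\delta$, this follows from (17). Otherwise $\lambda\le\eta a$ and $\|e'\|\le a$. Lemma 2(ii) then applies at $p'$ with $R=a$, $\beta=\eta$ and $z_n=0$. The burst ends at $p'+(0,y+z)$, where
$$z=\eta\hat gZ_i(p')+O(\eta^2\delta),\qquad\|y\|+\|z\|\le Ca.$$
The projection of this point is $p'+(0,z)+O(a^2)$. By (13), resting changes it by $O(\lambda+a^2)$. Since $a^2\le C\eta^4\delta$, the claim follows.

*Contraction.* Let $g_-(p)=\max\{0,-g_1(p),\dots,-g_K(p)\}$. The drifts of sinusoids are smooth in $p$, so spanning gives $g_-(p)\ge c\|PD_2f_1(p)\|$ near $x^*$. By (1) and Definition 1,
$$\|Df_1(p)\|^2+g_-(p)^2\ge c\,\Phi(p).$$
By (16), $\hat g\,g_i(p)=-g_-(p)^2+O(\eta\delta^2)$. Also $\nabla\Phi(p)=O(\delta)$. Taylor's formula with (16) and (18) therefore gives
$$\Phi(p'')\le\Phi(p)-\eta\big(\|Df_1(p)\|^2+g_-(p)^2\big)+C\eta^2\delta^2\le(1-c\eta+C\eta^2)\delta^2.$$
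For $m=0$ the same holds, with $p''=p'$, $e''=e'$ and $g_-=0$. Since $\|e''\|\le C\eta^2\delta$, choosing $\eta_0$ and $\kappa$ small completes the proof. ∎

**Remark 2.** The coordinates $G_i$ with $i\ge1$ enter only through (16). They may therefore be replaced by Lipschitz extensions of $\langle PD_2f_1,\widehat Z_i\rangle$, where $\widehat Z_i$ are fixed vectors within $\eta$ of $Z_i(x^*)$. The vector $PD_2f_1=D_2f_1-HH^+D_2f_1$ is the residual of the linear system already solved to compute $Df_1$. Third derivatives are thus needed only once, to a fixed accuracy.

### B.3 Proof of Theorem 2

Fix a small $\theta>0$. If $\rho>0$, compactness gives finitely many trigonometric polynomials of size at most $1$ whose drifts at $x^*$ satisfy
$$\max_i\langle\nu,Z_i\rangle\ge(1-\theta)\rho\quad\text{for all unit }\nu\in N.$$
Next choose $\beta$ small in terms of $\theta$ and these signals. Fix any $\varepsilon\le\beta^5$, and let $n\to\infty$.

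Cut time from $n$ into consecutive blocks, each the shortest with $\gamma_2$-mass $L_j\ge\beta^3/\varepsilon$. Put $\ell_j=\varepsilon L_j\in[\beta^3,2\beta^3]$. In the coordinates of Lemma 2 at $p=x^*$, define:

- $\zeta_j$, the value of $z/\varepsilon$ at the start of block $j$;
- $\xi_j$, the value of $PM/\varepsilon$ at the end of that block;
- $\Lambda_j=\varepsilon^3/(\sigma^2\gamma)$, where $\gamma$ is the follower's first learning rate in the block.

The $\xi_j$ are independent centered isotropic Gaussians in $N$, with coordinate variance at most $\ell_j/\Lambda_j$. For bounded $j$, this variance is $(1+o(1))\ell_j/\Lambda_0$, because those blocks contain $O(n^b)=o(n)$ steps.

Call a block *quiet* if $\max_k\|M_k\|\le\beta\varepsilon$ on it. Lemma 2 applies to quiet blocks with $R=\varepsilon$. The Gaussian maximal inequality gives
$$\mathbb P(\text{block }j\text{ is not quiet})\le Ce^{-c\Lambda_j/\beta},\tag{19}$$
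with $c,C$ depending only on $d_2$.

*Step 1: a lower bound for every policy.* Choose a unit $\nu$ with $h(-\nu)=\rho$. Put $s_j=\langle\nu,\zeta_j\rangle$ and $\psi(s)=\rho(1-s^2)+\theta$. On a quiet block with no exit from the $\varepsilon$-ball, Lemma 2(i) gives
$$s_{j+1}\ge s_j-\ell_j\psi(s_j)+\langle\nu,\xi_j\rangle.$$
Define $\bar s_0=0$ and $\bar s_{j+1}=\bar s_j+\ell_j\psi(\bar s_j)$, up to the first $J$ with $\bar s_J>1$. The number $J$ is bounded independently of $n$.

Let $\mathcal A$ be the event that every block $j<J$ is quiet and has $\langle\nu,\xi_j\rangle\ge2\ell_j\psi(\bar s_j)$. The map $s\mapsto s-\ell_j\psi(s)$ is increasing on $[-1,1]$. On $\mathcal A$, absence of an exit would give $s_j\ge\bar s_j$ by induction, and hence $s_J>1$. So $\mathcal A$ forces an exit, whatever the policy.

The blocks are independent, and for small $\beta$ the probability (19) is negligible compared with each Gaussian tail. Therefore
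$$-\frac{\log\mathbb P(\mathcal A)}{\Lambda_0}=2\sum_{j<J}\ell_j\psi(\bar s_j)^2+o(1)=2\int_0^1\psi+O(\beta^3)+o(1).$$
Here $2\int_0^1\psi=4\rho/3+2\theta$, which gives the lower bound on $\Pi_n$. For an arbitrary initial state in the ball, start from $\bar s_0=-1$ instead. The integral doubles, which gives the bound on $\Pi_n'$.

*Step 2: a matching policy.* If $\rho=0$, the bound $\Pi_n\le1$ suffices. Otherwise put $r_j=\|\zeta_j\|$. In block $j$, choose a signal with $\langle\zeta_j,Z_i\rangle\le-(1-\theta)\rho r_j$. Play it around $x_1^*$, with cutoff $\chi_{L_j}$ and amplitude
$$a=\varepsilon\big((1-\theta)^2-r_j^2\big)_+^{1/2}.$$

Suppose the blocks so far are quiet and start with $r_j\le1-2\theta$. Lemma 2(ii) gives $\|y\|\le e^{-\mu L_j}\varepsilon+C\beta\varepsilon\le C\beta\varepsilon$ at the end of each block. Within the blocks it gives
$$\|x_k-x^*\|\le(1-\theta+C\beta)\varepsilon<\varepsilon.$$
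It also gives $|r_{j+1}-r_j|\le C\beta\le\theta$ and
$$\zeta_{j+1}=\zeta_j+\ell_j\big((1-\theta)^2-r_j^2\big)Z_i+\xi_j+O(\beta\ell_j).\tag{20}$$

If all blocks are quiet, an exit therefore requires a *crossing*. This is a run of $J\ge1$ consecutive blocks satisfying (20) and $r_j\in[\theta,1-2\theta]$, which starts with $r\le2\theta$ and ends with $r\in(1-2\theta,1-\theta]$.

Let $\varphi(r)=(1-\theta)\rho((1-\theta)^2-r^2)$, which is bounded away from zero on $[0,1-2\theta]$. Use $\|\zeta+v\|\le\|\zeta\|+(\langle\zeta,v\rangle+\|v\|^2/2)/\|\zeta\|$ for the drift term in (20), and the triangle inequality for the other terms. For small $\beta$, each block of a crossing then satisfies
$$\|\xi_j\|\ge r_{j+1}-r_j+(1-\theta)\ell_j\varphi(r_j).$$
Apply $\|\xi\|^2/(2\ell)\ge t\|\xi\|-t^2\ell/2$ with $t=2(1-2\theta)\varphi(r_j)$. For some $c_\theta>0$,
$$\frac{\|\xi_j\|^2}{2\ell_j}\ge2(1-2\theta)\varphi(r_j)(r_{j+1}-r_j)+c_\theta\beta^3.$$
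Since $\varphi$ is decreasing, $\varphi(r_j)(r_{j+1}-r_j)\ge\int_{r_j}^{r_{j+1}}\varphi$. Summing over the crossing gives
$$\sum_j\frac{\|\xi_j\|^2}{2\ell_j}\ge I_\theta+c_\theta\beta^3J,\qquad I_\theta=2(1-2\theta)\int_{2\theta}^{1-2\theta}\varphi.$$

For $j\ge l$ we have $\mathbb E\exp\big((1-\theta)\Lambda_l\|\xi_j\|^2/(2\ell_j)\big)\le\theta^{-m/2}$. By Markov's inequality, for large $n$ the probability that a crossing starts at block $l$ is at most
$$\sum_{J\ge1}\theta^{-mJ/2}e^{-(1-\theta)\Lambda_l(I_\theta+c_\theta\beta^3J)}\le e^{-(1-\theta)I_\theta\Lambda_l}.$$
Sum this and (19) over all blocks, using (5). For small $\beta$,
$$\limsup_n\Lambda_0^{-1}\log\Pi_n(\varepsilon)\le-(1-\theta)I_\theta.$$
Finally, $I_\theta\to2\rho\int_0^1(1-r^2)\,dr=4\rho/3$ as $\theta\to0$. Both steps hold for every $\varepsilon\le\beta^5$, so the theorem follows. ∎

### B.4 Proofs of Propositions 3 and 4

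*Proof of Proposition 3.* In case 1, both series in Theorem 1 converge for every $\varepsilon$, since $e^{-1/t}\le C\min\{t,t^2\}$. Let $\mathcal A$ be the event that the iterates eventually stay within $\varepsilon$ of $x^*$. Along rounds that begin in $B_{q_0}(x^*)$, we have $\mathbb P(\mathcal A\mid\mathcal F_{n_j})\to1$. By Lévy's zero-one law, $\mathcal A$ holds almost surely on $\mathcal V$. Let $\varepsilon\to0$ along a sequence.

In cases 2 and 3, $n_{j+1}/n_j\to1$ and $v_j\le C\gamma_{2,n_j}^2/\gamma_{1,n_j}$. For a large constant $A$, set $\underline\delta_j=A\alpha_{n_j}$ in case 2 and $\underline\delta_j=An_j^{1/2-b}$ in case 3. Then
$$\underline\delta_j^2/v_j\ge cA^2\log n_j,\qquad\tau_j\log(1/\underline\delta_j)\to0,$$
and $\underline\delta_j^2/\gamma_{2,n_j}$ grows polynomially in $n_j$. Hence $\sum_jE_j(\eta^2\underline\delta_j)<\infty$.

For large $j_0$, iterate Lemma 1 with $\delta_j=\max\{\eta^4(1-\kappa\eta)^{j-j_0},\underline\delta_j\}$, and apply Lévy's law as before. Almost surely on $\mathcal V$, the error in round $j$ is $O(\underline\delta_j+\sqrt{\tau_j\underline\delta_j})$. This is the stated rate in both cases. ∎

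*Proof of Proposition 4.* Fix a unit $\nu\in N(x^*)$ and put $s_k=\langle\nu,x_{2,k}-x_2^*\rangle$. Then
$$s_{k+1}=s_k-\gamma_{2,k}(a_k+\omega_{k+1}),$$
where $a_k=\langle\nu,D_2f_2(x_k)\rangle$ and the $\omega_k=\langle\nu,w_{2,k}\rangle$ are independent $\mathcal N(0,\sigma^2)$ variables. By (1), $|a_k|\le C\|x_k-x^*\|^2$ near $x^*$.

For part 1, use blocks $[k_j,k_{j+1}]$ with $k_{j+1}-k_j=\lceil k_j^b/\alpha_{k_j}\rceil$. This length is $O(k_j^{4b/3})=o(k_j)$. Let $\theta\le1$. If $\|x_k-x^*\|\le\theta\alpha_k$ throughout a block, then
$$\Big|\sum_{k_j\le k<k_{j+1}}\gamma_{2,k}\omega_{k+1}\Big|\le C\theta\alpha_{k_j}.$$
The sum is Gaussian with variance $(1+o(1))\sigma^2\alpha_{k_j}^2/\log k_j$. The inequality therefore fails with probability at least $ck_j^{-C\theta^2}$, independently across blocks. For small $\theta$,
$$\sum_jk_j^{-C\theta^2}\ge c\sum_kk^{-4b/3-C\theta^2}=\infty.$$
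The second Borel–Cantelli lemma proves part 1.

For part 2, it suffices to show, for each integer $A$ and large $n$, that the event $\{\|x_k-x^*\|\le A\epsilon_k\ \forall k\ge n\}$ is null. Let $\tilde a_k$ be $a_k$ clipped to $[-CA^2\epsilon_k^2,CA^2\epsilon_k^2]$. Since $\sum\tilde a_k^2$ is bounded by a constant, the exponential martingale with limit
$$\exp\Big(-\sigma^{-2}\sum_{k\ge n}\big(\tilde a_k\omega_{k+1}+\tfrac12\tilde a_k^2\big)\Big)$$
is bounded in $L^2$, and its limit is positive. This limit defines an equivalent measure under which the variables $\tilde a_k+\omega_{k+1}$, $k\ge n$, are independent $\mathcal N(0,\sigma^2)$ and independent of $\mathcal F_n$.

On the event in question, $\sum_{k\ge n}\gamma_{2,k}(\tilde a_k+\omega_{k+1})$ converges to $s_n$. Under the new measure, this series either diverges almost surely or has a nondegenerate Gaussian sum independent of $s_n$. In both cases the event is null. ∎
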